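\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calW}{\mathcal W}
\newcommand{\calV}{\mathcal V}
\newcommand{\calF}{\mathcal F}
\newcommand{\rad}{\mathrm{Rad}}
\newcommand{\arad}{\mathfrak R}

\title{The Sample Complexity of Conformal Inference\\ under Unknown and Unbounded Covariate Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

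\begin{document}
\maketitle

\begin{abstract}
We study dataset-conditional conformal prediction under covariate shift when the density ratio is unknown, possibly unbounded, and modeled by a class of bounded Rademacher complexity. By learning the ratio clipped at a level $B$, Wang and Goel obtain coverage between $1-\alpha$ and $1-\alpha+2\Delta_B+\epsilon$, where $\Delta_B$ is the clipping bias, from a number of examples that grows as $\epsilon^{-4}$. We reduce this number to order $\epsilon^{-2}$ and the overcoverage to $\Delta_B+\epsilon$. Our method does not estimate the ratio. It imputes nonconformity scores to unlabeled points, and it needs no model for the law of the score given the covariates. We also give a reweighting method that needs few labels and improves each of the three earlier sample size bounds. Lower bounds show that the better of the two methods is always minimax optimal. For fixed $\alpha$, this determines up to constant factors which combinations of labeled source, unlabeled source, and unlabeled target examples suffice.
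\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a nonconformity score $s$ into prediction sets $C_\tau(x)=\{y:s(x,y)\le\tau\}$ by choosing the threshold $\tau$ from data \citep{vovk2005}. Since one threshold is used for many predictions, it is natural to ask for \emph{dataset-conditional} coverage: with probability $1-\delta$ over the data, the chosen sets should cover a $1-\alpha$ fraction of the test population. Under covariate shift, the labeled data come from a source distribution $P$ and the test points from a target distribution $Q$ with the same law of $Y$ given $X$. Weighted conformal prediction (WCP) corrects for this using the density ratio $w^*=dQ_X/dP_X$ \citep{tibshirani2019}.

Usually $w^*$ is unknown, and it may have heavy tails. \citet{wang2026} address both difficulties with clipped weighted conformal prediction (CWCP). They fit $\min(w^*,B)$ by least squares over a clipped class, estimate the clipping bias $\Delta_B=\E_P(w^*-B)^+$, and run WCP at an inflated level. Their guarantee is two-sided and involves no higher moments of $w^*$. However, it uses order $\epsilon^{-4}$ examples for coverage error $\epsilon$, whereas order $\epsilon^{-2}$ suffices without a shift. The next example shows where this cost comes from and why it might be avoidable.

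\begin{example}\label{ex:hidden}
Let $P_X$ be uniform on $\{-1,1\}^M$ and let $w^*(x)=1+\theta x_j$ for an unknown coordinate $j$. If $\log M\approx\theta^{-2}$, the class of these $M$ ratios has Rademacher complexity $O(1/\sqrt m)$ on $m$ points. The shift can move the coverage by order $\theta$.
\end{example}

To learn $w^*$ to accuracy well below $\theta$, one must find $j$. A target example carries about $\theta^2$ bits of information on $j$, so this takes about $\theta^{-4}$ examples. But the shift moves the coverage by order $\theta$ only if the score depends strongly on $x_j$, and about $\theta^{-2}$ labeled examples reveal every such coordinate. This suggests a question: \emph{Can two-sided, dataset-conditional coverage be had from fewer examples than are needed to learn the density ratio, and how many examples of each kind does it take?}

We show that it can, and we determine the required numbers. Table~\ref{tab} compares the guarantees. Our contributions are as follows.

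\medskip\noindent\textbf{Coverage at the root-$n$ rate.} Under the Rademacher assumption of \citet{wang2026}, order $\epsilon^{-2}$ examples in total give coverage in $[1-\alpha,\,1-\alpha+\Delta_B+\epsilon]$ (Theorem~\ref{thm:main}). The ratio class need not be linear, convex, or parametric, and the guarantee extends to misspecified classes.

\medskip\noindent\textbf{Sharper guarantees with few labels.} Theorem~\ref{thm:main} uses more labels when the class is more complex. If labels are scarce, a ratio estimator built from bounded pairwise tests improves every sample size bound of CWCP, and also its overcoverage bound (Theorem~\ref{thm:few}).

\medskip\noindent\textbf{Matching lower bounds.} Together the two methods are optimal in all three sample sizes, with no logarithmic gap (Theorem~\ref{thm:minimax}). The coefficient $1$ on $\Delta_B$ is optimal as well (Proposition~\ref{prop:sharp}).

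\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcccc}
\toprule
 & Labeled source & Unlabeled source & Unlabeled target & Overcoverage\\
\midrule
CWCP & $\dfrac{B\log(1/\epsilon)+B^2L}{\epsilon^2}$ & $\dfrac{B^2C_B^2+B^4L}{\epsilon^4}$ & $\dfrac{\tilde C_B^2+B^2L}{\epsilon^4}$ & $2\Delta_B+\epsilon$\\
Theorem~\ref{thm:few} & $\dfrac{BL}{\epsilon^2}$ & $\dfrac{C_B^2}{\epsilon^4}+\dfrac{BL}{\epsilon^2}$ & $\dfrac{\tilde C_B^2}{\epsilon^4}+\dfrac{L}{\epsilon^2}$ & $\Delta_B+\epsilon$\\
Theorem~\ref{thm:main} & $\dfrac{C_{2B}^2+BL}{\epsilon^2}$ & $\dfrac{C_{2B}^2+BL}{\epsilon^2}$ & $\dfrac{\tilde C_{2B}^2/B^2+L}{\epsilon^2}$ & $\Delta_B+\epsilon$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes, up to constants, for a well-specified class. Here $L=\log(1/\delta)$, and $C_B,\tilde C_B$ are the complexity constants of Assumption~\ref{as:rad}. The first row is from Theorem~4.4 and Corollary~4.5 of \citet{wang2026}. For given weights, the calibration size $BL/\epsilon^2$ is already known \citep{pournaderi2026a}.}
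\label{tab}
\end{table}

\subsection{Related Work}

\noindent\textbf{Dataset-conditional coverage under covariate shift.} The closest work is \citet{wang2026}, whose setting and assumptions we adopt. \citet{park2022} construct PAC prediction sets by rejection sampling. \citet{pournaderi2026a} sharpens the calibration step of WCP and CWCP. That paper gives explicit bounds that adapt to $\alpha$ and to the tail of the ratio, and a root-$n$ lower bound, but it takes the ratio as known or as a fixed estimate. We borrow its reduction to fixed population quantiles, which goes back to \citet{vovk2012}. \citet{pournaderi2026b} derives limit laws for WCP with parametrically estimated ratios, and \citet{qiu2023} and \citet{yang2024} give asymptotic doubly robust guarantees. Our subject is the finite-sample cost of not knowing the ratio.

\medskip\noindent\textbf{Avoiding density ratio estimation.} \citet{gibbs2025} and \citet{joshi2025} fit covariate-dependent thresholds over linear classes. The finite-sample bound of the latter is one-sided and has fourth-root error terms. \citet{kim2022} observed that a predictor which is \emph{multiaccurate} for a class of ratios can replace reweighting, and this is our starting point. See \citet{hu2022} for the sample complexity of multiaccuracy and \citet{han2026} for imputation by linear sieves. Our imputation result asks for accuracy against one fixed, unknown member of the class, and achieves it at the Rademacher rate for an arbitrary class.

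\medskip\noindent\textbf{Techniques.} We convert a leave-one-out rule into a high-probability guarantee with the suffix averaging and the forward and reverse martingales of \citet{adenali2023}. Our ratio estimator adapts the idea of $\rho$-estimation \citep{baraud2017} to two samples and a clipped class. Our treatment of the clipped mass is a variational formula of the kind used to estimate $f$-divergences \citep{nguyen2010}. The lower bounds use the classical two-point and mixture methods \citep{tsybakov2009}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $Pf$ for $\E_P f$ and $Qf$ for $\E_Qf$, so that $Qf=P[w^*f]$. Let $S=s(X,Y)$ and $Z_t=\1[S\le t]$. The coverage of the threshold $t$ is $F(t)=QZ_t$, with $F(-\infty)=0$ and $F(\infty)=1$. Throughout, $\alpha\in(0,1)$, $B\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/8]$, and $L=\log(1/\delta)$. The letter $K$ denotes a sufficiently large absolute constant, which may differ between statements.

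\medskip\noindent\textbf{Clipped classes.} We are given a class $\calW$ of nonnegative functions on $\calX$, taken to be countable to avoid questions of measurability. Following \citet{wang2026}, put
\[
\calW_B=\{\min(w,B):w\in\calW\},\qquad w_B^*=\min(w^*,B),\qquad \Delta_B=P(w^*-B)^+.
\]
Their measure of misspecification is $\Delta_R(B)=\inf_{v\in\calW_B}R(v)-R(w_B^*)$, where $R(v)=Pv^2/2-Qv$. It vanishes if $w^*\in\calW$. Expanding the square shows that, for $v:\calX\to[0,B]$,
\begin{equation}\label{eq:risk}
R(v)-R(w_B^*)=\tfrac12P(v-w_B^*)^2+P[(w^*-B)^+(B-v)].
\end{equation}
Let $\rad_m^P(\calF)=\E\sup_{f\in\calF}\frac1m\sum_{i=1}^m\sigma_if(X_i)$, with i.i.d.\ $X_i\sim P_X$ and independent uniform signs $\sigma_i$.

\subsection{Problem Statement}

We observe independent i.i.d.\ samples of $n$ labeled examples from $P$, $m_P$ unlabeled examples from $P_X$, and $m_Q$ unlabeled examples from $Q_X$. We seek a threshold $\tau$ such that
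\begin{equation}\label{eq:goal}
\Pr\big[\,1-\alpha-\eta\le F(\tau)\le1-\alpha+\Delta_B+\eta+\epsilon\,\big]\ge1-\delta,
\end{equation}
where $\eta$ accounts for misspecification and is zero when $w^*\in\calW$. Our upper bounds use two standing assumptions, both made by \citet{wang2026}.

\begin{assumption}\label{as:rad}
For each level $B\ge1$ there are constants $C_B,\tilde C_B$ such that $\rad_m^P(\calW_B)\le C_B/\sqrt m$ and $\rad_m^Q(\calW_B)\le\tilde C_B/\sqrt m$ for all $m\ge1$.
\end{assumption}

\begin{assumption}\label{as:cont}
$F$ is continuous.
\end{assumption}

\section{Balanced Score Imputation}\label{sec:impute}

We would like a function $g:\calX\to[0,1]$ with $P[w^*g]\approx P[w^*Z_t]$, because the target mean of $g$ can be estimated without labels. The regression function $\E[Z_t\mid X]$ has this property, but nothing in our assumptions makes it learnable. Instead, we assign score distributions to unlabeled points so that every candidate ratio sees about the same weighted score CDF as it sees on the labeled points.

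Fix a nonempty class $\calV\subseteq\calW_{2B}$ and a calibration set $(X_j,S_j)_{j\le n}$. Let $\mathcal M$ be the set of nondecreasing right-continuous step functions $\phi:\R\to[0,1]$ that vanish below $\min_jS_j$ and jump only at calibration scores. We identify $\phi$ with $(\phi(S_j))_{j\le n}$, so $\mathcal M$ is a compact convex subset of $\R^n$. For points $x_1,\dots,x_k$, consider the problem
\begin{equation}\label{eq:balance}
\min_{\phi_1,\dots,\phi_k\in\mathcal M}\ \sup_{w\in\calV,\ t\in\R}\ \Big|\frac1k\sum_{i=1}^kw(x_i)\phi_i(t)-\frac1n\sum_{j=1}^nw(X_j)\1[S_j\le t]\Big|.
\end{equation}
The objective is continuous and convex, so it has a unique minimizer of least Euclidean norm. Write $\Phi_i(\,\cdot\,;x_1,\dots,x_k)$ for its $i$th component. By uniqueness, permuting the points permutes the components in the same way.

\begin{algorithm}[ht]
\caption{Balanced Score Imputation}\label{alg:impute}
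\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\calV$, calibration set of size $n$, unlabeled source examples $X_1',\dots,X_{2n}'$.
\STATE Return the function $\displaystyle\widehat G_t(x)=\frac1n\sum_{k=n+1}^{2n}\Phi_k(t;X_1',\dots,X_{k-1}',x)$.
\end{algorithmic}
\end{algorithm}

The output takes values in $[0,1]$ and is nondecreasing in $t$. The value of \eqref{eq:balance} is small because the unobserved true scores of the unlabeled points are already well balanced. Exchangeability then carries this balance over to a fresh point.

\begin{theorem}[Imputation error]\label{thm:impute}
Let $\calV\subseteq\calW_{2B}$ be a fixed class with $Pw\le10$ for all $w\in\calV$. Let $\gamma\in(0,1]$ and $n\ge K(C_{2B}^2+BL)/\gamma^2$. For each fixed $v\in\calV$ and $t\in\R$, with probability at least $1-\delta$,
\[
\big|P[v\widehat G_t]-P[vZ_t]\big|\le\gamma.
\]
\end{theorem}

\begin{remark}
The theorem does not assert that one event works for all $v$, or that $\widehat G_t$ is close to the regression function. We apply it to a single near-best approximation $v$ of the clipped true ratio, which the algorithm never has to identify.
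\end{remark}

\subsection{Discounting the Clipped Mass}

Theorem~\ref{thm:impute} gives no control over the part of $Q$ that clipping removes, so $Q\widehat G_t$ may overstate the coverage. We therefore discount this part. For $w\in\calW_{2B}$ and $g:\calX\to[0,1]$, define
\begin{equation}\label{eq:psi}
h_w=\frac{(w-B)^+}{B}\in[0,1],\qquad\Psi(g,w)=Q[g(1-h_w)]+B\cdot P[gh_w].
\end{equation}
Thus $\Psi$ integrates $g$ against $Q$ where $w$ is small and against $B\cdot P$ where $w$ is large.

\begin{lemma}[Soft clipping]\label{lem:soft}
For all $g:\calX\to[0,1]$ and $w\in\calW_{2B}$,
\[
P[w_B^*g]\ \le\ \Psi(g,w)\ \le\ P[wg]+P(w_{2B}^*-w)^++\tfrac1BP[(w^*-2B)^+(2B-w)].
\]
\end{lemma}

If $w^*\in\calW$, it follows that $\inf_w\Psi(g,w)$ lies between $P[w_B^*g]$ and $P[w_{2B}^*g]$. This minimum \emph{value} can be estimated at the root-$n$ rate even when the ratio cannot.

\section{Conformal Prediction with Optimal Sample Sizes}

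Both of our methods build a conservative estimate $\widehat F$ of $F$ and output
\begin{equation}\label{eq:tau}
\tau=\inf\{t:\widehat F(t)\ge1-\alpha+\epsilon/2\},\qquad\inf\emptyset=\infty.
\end{equation}
We do not normalize $\widehat F$ to have total mass one. Clipping then biases it in only one direction, which is why we pay $\Delta_B$ only once and need no estimate of it.

\begin{lemma}\label{lem:threshold}
Let $\eta\ge0$ and let $\widehat F$ be a random nondecreasing function. Suppose that for each fixed $t$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sandwich}
F(t)-\Delta_B-\eta-\epsilon/3\le\widehat F(t)\le F(t)+\eta+\epsilon/3.
\end{equation}
Then the threshold \eqref{eq:tau} satisfies \eqref{eq:goal}.
\end{lemma}

\subsection{Warmup: Reweighting with Few Labels}

We first improve the approach of learning the ratio. Let $\widehat P$ and $\widehat Q$ be the empirical measures of the two unlabeled samples. For $u,v\in\calW_B$, set
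\[
a_{u,v}=\frac{v-u}{8+u+v},\qquad b_{u,v}=\frac{u+v}2\,a_{u,v},\qquad\widehat T(u,v)=\widehat Qa_{u,v}-\widehat Pb_{u,v}.
\]
A large value of $\widehat T(u,v)$ is evidence for $v$ over $u$. Unlike the square loss, these test functions have Lipschitz constants that do not grow with $B$. Choose $\hat w\in\calW_B$ with
\begin{equation}\label{eq:what}
\sup_{v\in\calW_B}\widehat T(\hat w,v)\le\inf_{u\in\calW_B}\sup_{v\in\calW_B}\widehat T(u,v)+\frac{\epsilon^2}{2000}.
\end{equation}

\begin{theorem}[Coverage with few labels]\label{thm:few}
Suppose that
\[
n\ge\frac{KBL}{\epsilon^2},\qquad m_P\ge K\Big(\frac{C_B^2}{\epsilon^4}+\frac{BL}{\epsilon^2}\Big),\qquad m_Q\ge K\Big(\frac{\tilde C_B^2}{\epsilon^4}+\frac L{\epsilon^2}\Big).
\]
Let $\widehat F(t)=\frac1n\sum_{j=1}^n\hat w(X_j)\1[S_j\le t]$. Then the threshold \eqref{eq:tau} satisfies \eqref{eq:goal} with $\eta=2\sqrt{2\Delta_R(B)}$.
\end{theorem}

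The clipped class and the misspecification term here are exactly those of \citet{wang2026}.

\subsection{Coverage at the Root-$n$ Rate}

We now combine the two ingredients of Section~\ref{sec:impute}. A preliminary step discards candidates of large mean, which keeps all variances of order $B$.

\begin{algorithm}[ht]
\caption{Conformal Prediction with Imputed Scores}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ labeled and $4n$ unlabeled source examples, $m_Q$ unlabeled target examples.
\STATE Let $\calV$ consist of the $w\in\calW_{2B}$ whose average over the first $n$ unlabeled source examples is at most $4$. If $\calV$ is empty, set $\widehat F\equiv0$ and go to the last step.
\STATE Run Algorithm~\ref{alg:impute} on $\calV$, the labeled examples, and the next $2n$ unlabeled source examples.
\STATE Define $\widehat\Psi$ by \eqref{eq:psi}, replacing $Q$ and $P$ by the empirical measures of the target examples and of the last $n$ unlabeled source examples. Set $\widehat F(t)=\inf_{w\in\calV}\widehat\Psi(\widehat G_t,w)$.
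\STATE Return the threshold \eqref{eq:tau}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Suppose that
\[
n\ge K\,\frac{C_{2B}^2+BL}{\epsilon^2},\qquad m_Q\ge K\,\frac{\tilde C_{2B}^2/B^2+L}{\epsilon^2}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
1-\alpha-\sqrt{2\Delta_R(2B)}\ \le\ \Pr_Q[Y\in C_\tau(X)]\ \le\ 1-\alpha+\Delta_B+\epsilon+\sqrt{2\Delta_R(2B)}.
\]
\end{theorem}

Compared with Theorem~\ref{thm:few}, this result has two costs. The number of labels depends on the complexity of the class, and the class is clipped at a level above $B$. We show next that an $\epsilon^{-2}$ rate requires both.

\subsection{Lower Bounds}

Call a budget $(n,m_P,m_Q)$ \emph{feasible} for $(\alpha,B,C,\epsilon,\delta)$ if the following holds. For every $\calX,\calY,s,\calW$ there is a possibly randomized rule $\tau$ that achieves \eqref{eq:goal} with $\eta=0$ for every covariate shift $(P,Q)$ such that $w^*\in\calW$, $F$ is continuous, and Assumption~\ref{as:rad} holds with $C_{2B}=\tilde C_{2B}=C$.

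\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Let $B\ge2$, $C\ge1$, and $\epsilon\le\min(\alpha,1-\alpha)/80$. Consider the three conditions
\begin{equation}\label{eq:region}
n\ge c\,\frac{BL}{\epsilon^2},\qquad m_Q\ge c\,\frac{C^2/B^2+L}{\epsilon^2},\qquad n+\epsilon^2\min(m_P,m_Q)\ge c\,\frac{C^2}{\epsilon^2}.
\end{equation}
Every budget satisfying \eqref{eq:region} with $c=K$ is feasible. Conversely, every feasible budget satisfies \eqref{eq:region} with a constant $c=c_\alpha>0$ depending only on $\alpha$.
\end{theorem}

The first condition is needed even for a known ratio. For constant $\delta$, a bound of this form is Theorem-level content of \citet{pournaderi2026a}, which also tracks the dependence on $\alpha$. The other two conditions are the cost of not knowing the ratio.

\begin{proposition}\label{prop:sharp}
Let the parameters be as in Theorem~\ref{thm:minimax}.
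\begin{enumerate}
\item[(a)] Fix a budget, $\Delta\in(0,\alpha]$, and $\gamma\in(0,1-\alpha)$. There are two instances with the same $P_X$ and $Q_X$, and with $\Delta_B\le\Delta$, such that any rule with $\Pr[F(\tau)\ge1-\alpha]\ge1-\delta$ on the first has $\Pr[F(\tau)\ge1-\alpha+\Delta-\gamma]\ge1-\delta-\gamma$ on the second.
\item[(b)] Let $C\ge B$, and define feasibility with $C_B=\tilde C_B=C$ in place of $C_{2B}=\tilde C_{2B}=C$. Then every feasible budget has $m_Q\ge c_\alpha C^2/(B^2\epsilon^4)$, however large $n$ and $m_P$ are.
\end{enumerate}
\end{proposition}

\subsection{Reweighting vs.\ Imputation}

The last condition in \eqref{eq:region} says which method to use in the worst case. Once $n$ reaches order $C^2/\epsilon^2$, imputation needs only order $\epsilon^{-2}$ examples of each kind. If $n$ is smaller than this by a large enough constant factor, every method needs order $C^2/\epsilon^4$ unlabeled examples from both distributions, and reweighting is optimal.

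For a heavy-tailed illustration, take the ratio $w^*(x)=1/(2\sqrt x)$ on $(0,1)$ from \citet{wang2026}, for which $\Delta_B=1/(4B)$. Suppose it belongs to a class of pseudodimension $d$, so that $C_B,\tilde C_B=O(B\sqrt d)$ by their Appendix~C. Choose $B=1/\epsilon$ and fix $\delta$. For overcoverage $O(\epsilon)$, their bound asks for $O(d\epsilon^{-8})$ source and $O(d\epsilon^{-6})$ target examples. Theorem~\ref{thm:main} asks for $O(d\epsilon^{-4})$ and $O(d\epsilon^{-2})$.

\section{Conclusion}

Calibrating a prediction set under an unknown covariate shift can take quadratically fewer examples than learning the shift. We gave a method that achieves this saving for every Rademacher class of ratios, and we characterized the sample sizes that suffice. Our results are statistical, and we have not tested the methods empirically. Two questions remain.

\medskip\noindent\textbf{Computation.} Problem \eqref{eq:balance} is convex, but evaluating its objective and computing $\widehat F$ require optimization over the ratio class. We do not claim efficient algorithms for general classes.

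\medskip\noindent\textbf{Finer bounds.} Theorem~\ref{thm:minimax} is a worst case over classes, at fixed $\alpha$. The sharp dependence on $\alpha$ and the sample complexity of an individual class are left open.

\section*{Impact Statement}
This work is theoretical. Its guarantees rely on the covariate shift assumption and on the quality of the ratio class, and both should be examined before any high-stakes use.

\appendix
\section{Proofs}

Since $\delta\le1/8$, dividing $\delta$ by a constant changes $L$ by at most a constant factor. We absorb such factors into $K$.

\subsection{Probabilistic Inequalities}

In this subsection $P$ is any distribution, $P_m$ is the empirical measure of $m$ i.i.d.\ draws, and $\arad_m(\calF)=\E\sup_{f\in\calF}|\frac1m\sum_i\sigma_if(X_i)|$. All three lemmas are standard. The first uses the rescaling argument of \citet{bartlett2005}.

\begin{lemma}\label{lem:dev}
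Suppose $|f|\le b_0$ for all $f\in\calF$. Let $0<\lambda\le1/b_0$ and $z>0$. With probability at least $1-e^{-z}$,
\[
|(P_m-P)f|\le\lambda Pf^2+8\arad_m(\calF)+\frac{6z}{\lambda m}\qquad\text{for all }f\in\calF.
\]
\end{lemma}

\begin{proof}
For a class bounded by $b_0$ with variances at most $V$, let $D=\sup_f|(P_m-P)f|$. The inequality of \citet{bousquet2002} states that with probability at least $1-e^{-z}$,
\[
D\le\E D+\sqrt{2z(V+4b_0\E D)/m}+2b_0z/(3m).
\]
By symmetrization, $\E D\le2\arad_m$. With the AM--GM inequality this gives $D\le4\arad_m+\sqrt{2Vz/m}+8b_0z/(3m)$.

Define $r$ by $\lambda r=8\arad_m(\calF)+6z/(\lambda m)$, and apply this bound to the functions $f/(1+Pf^2/r)$. Their variances are at most $r/4$ and their complexity is at most $\arad_m(\calF)$. Since $\sqrt{rz/(2m)}\le\lambda r/2+z/(4\lambda m)$, we get
\[
D\le4\arad_m(\calF)+\lambda r/2+3z/(\lambda m)=\lambda r.
\]
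Multiplying by $1+Pf^2/r$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:rad}
(a) Let $\calF=\{x\mapsto\psi(x,w(x)):w\in\calV\}$, where each $\psi(x,\cdot)$ is $\ell$-Lipschitz. For any $f_0\in\calF$, we have $\arad_m(\calF)\le2\ell\,\rad_m^P(\calV)+\sqrt{Pf_0^2/m}$.

(b) $\arad_m(\{wZ_t:w\in\calV,\ t\in\R\})\le2\arad_m(\calV)$.
\end{lemma}

\begin{proof}
(a) The class $\calF-f_0$ contains zero, so $\arad_m(\calF-f_0)\le2\rad^P_m(\calF-f_0)=2\rad^P_m(\calF)$. The contraction lemma \citep[Lemma 26.9]{ssbd2014} gives $\rad^P_m(\calF)\le\ell\,\rad^P_m(\calV)$. Finally, $\arad_m(\{f_0\})\le\sqrt{Pf_0^2/m}$.

(b) Condition on the sample and sort it by score. Each $t$ then selects an initial segment of the sum of the independent symmetric vectors $(\sigma_iw(X_i))_{w\in\calV}$. For the partial sums $\Sigma_k$, L\'evy's inequality \citep[Proposition 2.3]{ledoux1991} states that $\Pr[\max_k\|\Sigma_k\|_\infty>r]\le2\Pr[\|\Sigma_m\|_\infty>r]$. Integrate over $r$.
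\end{proof}

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_n\in[0,b_0]$ be adapted to a filtration $(\calF_k)$, and let $\pi_k=\E[\xi_k\mid\calF_{k-1}]$. Write $\bar\xi,\bar\pi$ for their averages. For $\gamma\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$, we have $|\bar\xi-\bar\pi|\le\gamma\bar\pi+b_0z/(\gamma n)$.
\end{lemma}

\begin{proof}
Let $\lambda=\gamma/b_0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E[e^{\pm\lambda(\xi_k-\pi_k)}\mid\calF_{k-1}]\le e^{\lambda^2b_0\pi_k}$. Hence $\exp(\pm\lambda n(\bar\xi-\bar\pi)-\lambda^2b_0n\bar\pi)$ has mean at most one. Apply Markov's inequality for each sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impute}}

Put $\gamma_0=\gamma/26$. For the analysis, attach to each $X_i'$ a score $S_i'$ drawn from its conditional law under $P$. A bar denotes an average over $k=n+1,\dots,2n$.

\medskip\noindent\textbf{The true scores are balanced.} Let $\mathcal H=\{wZ_r:w\in\calV,\ r\in\R\}$. Its members are bounded by $2B$ and have second moments at most $20B$. By Lemma~\ref{lem:rad}, $\arad_k(\mathcal H)\le(4C_{2B}+2\sqrt{20B})/\sqrt k$.

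Let $D_0$ be the supremum over $\mathcal H$ of the absolute difference between the calibration average and the mean under $P$. Define $D_k$ in the same way for $(X_i',S_i')_{i\le k}$. Apply Lemma~\ref{lem:dev} with $\lambda=\gamma_0/(40B)$, and set $A=240B/(\gamma_0n)$. For $K$ large, each $D\in\{D_0,D_{n+1},\dots,D_{2n}\}$ satisfies
\[
\Pr[D>3\gamma_0/4+Az]\le e^{-z}\qquad\text{for all }z>0.
\]
Thus $\E\exp((D-3\gamma_0/4)/(2A))\le2$. By Jensen's inequality the same bound holds for $\bar D$. Markov's inequality and the choice of $n$ show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:D}
D_0\le\gamma_0\quad\text{and}\quad\bar D\le\gamma_0.
\end{equation}

\noindent\textbf{The imputed scores are balanced.} For $r\in\R$, let $r^-$ be the largest calibration score that is at most $r$, or $-\infty$ if there is none. The functions $\phi_i(r)=\1[S_i'\le r^-]$ belong to $\mathcal M$, and $\1[S_j\le r]=\1[S_j\le r^-]$ for every calibration point. So the value of \eqref{eq:balance} at $X_1',\dots,X_k'$ is at most $D_k+D_0$. Define
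\[
\pi_k'=\frac1k\sum_{i=1}^kv(X_i')\,\Phi_i(t;X_1',\dots,X_k').
\]
Then $|\pi_k'-P[vZ_t]|\le D_k+2D_0$. On the event \eqref{eq:D}, it follows that
\begin{equation}\label{eq:piprime}
|\bar\pi'-P[vZ_t]|\le3\gamma_0,\qquad\text{and in particular }\bar\pi'\le11.
\end{equation}

\noindent\textbf{Passing to a fresh point.} Condition on the calibration set, and let
\[
\xi_k=v(X_k')\,\Phi_k(t;X_1',\dots,X_k')\in[0,2B].
\]
We apply Lemma~\ref{lem:mart} to this sequence in both directions of time.

First, let $\pi_k=\E[\xi_k\mid X_1',\dots,X_{k-1}']$. By the definition of $\widehat G_t$, we have $\bar\pi=P[v\widehat G_t]\le10$. Hence $|\bar\xi-\bar\pi|\le\gamma_0\bar\pi+\gamma_0\le11\gamma_0$ with probability at least $1-\delta/4$.

Second, let $\mathcal G_k$ be the $\sigma$-field of events determined by $X_1',\dots,X_{2n}'$ and invariant under permutations of the first $k$ points. Then $\mathcal G_{2n}\subseteq\dots\subseteq\mathcal G_n$. Because $\Phi$ is permutation equivariant, $\xi_k$ is $\mathcal G_{k-1}$-measurable. Averaging over permutations of the first $k$ points gives $\E[\xi_k\mid\mathcal G_k]=\pi_k'$. Lemma~\ref{lem:mart}, applied to $\xi_{2n},\dots,\xi_{n+1}$, gives $|\bar\xi-\bar\pi'|\le\gamma_0\bar\pi'+\gamma_0$ with probability at least $1-\delta/4$.

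When these two events and \eqref{eq:D} hold, \eqref{eq:piprime} gives
\[
|P[v\widehat G_t]-P[vZ_t]|\le11\gamma_0+12\gamma_0+3\gamma_0=\gamma.
\]
A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:soft}}

Write $h=h_w$, so that $\Psi(g,w)=P[g\cdot((1-h)w^*+hB)]$. A convex combination of $w^*$ and $B$ is at least $w_B^*$, which gives the lower bound. For the upper bound, use
\[
w^*\le w+(w_{2B}^*-w)^++(w^*-2B)^+.
\]
We have $(1-h)w+hB\le w$, because $h>0$ only where $w>B$. Also $0\le1-h\le\min\{1,(2B-w)/B\}$. Combining these facts with $0\le g\le1$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}

If $1-\alpha-\eta\le0$, the lower bound is trivial. Otherwise, by continuity, choose $t_-$ with $F(t_-)=1-\alpha-\eta$. At $t_-$, \eqref{eq:sandwich} gives $\widehat F(t_-)\le1-\alpha+\epsilon/3$, so $\tau\ge t_-$ by monotonicity.

Likewise, unless the upper bound is trivial, choose $t_+$ with $F(t_+)=1-\alpha+\Delta_B+\eta+\epsilon$. At $t_+$, \eqref{eq:sandwich} gives $\widehat F(t_+)\ge1-\alpha+2\epsilon/3$, so $\tau\le t_+$. Both points are deterministic, and a union bound finishes the proof. \qed

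\subsection{Proof of Theorem~\ref{thm:few}}

Write $\Delta_R=\Delta_R(B)$. We may assume $\Delta_R\le1/8$, since otherwise $\eta>1$. Put $\zeta=\epsilon^2/2000$ and fix $v\in\calW_B$ with $\rho:=R(v)-R(w_B^*)\le\Delta_R+\zeta$.

Let $y=w_B^*$, and let $\mu$ be the measure with density $(w^*-B)^+$ with respect to $P_X$. Then $Qf=P[yf]+\mu f$. For $u\in\calW_B$, abbreviate $N=8+u+v$, $a=a_{u,v}$, and $b=b_{u,v}$, and define
\[
H(u)=P\frac{(u-y)^2}{2N}+\mu\frac{B-u}N,\qquad J(u)=P\frac{(v-y)^2}{2N}+\mu\frac{B-v}N.
\]
Both are nonnegative, and $J(u)\le\rho/8$ by \eqref{eq:risk}.

\medskip\noindent\textbf{Mean and variance of the test.} We have $ay-b=((u-y)^2-(v-y)^2)/(2N)$ and $a=((B-u)-(B-v))/N$. Therefore
\begin{equation}\label{eq:mean}
Qa-Pb=H(u)-J(u).
\end{equation}
Let $W=((u-y)^2+(v-y)^2)/(2N)$, so that $(v-u)^2/N\le4W$. Where $y\le2N$, we have $ya^2\le2(v-u)^2/N\le8W$. Where $y>2N$, we have $(y-u)^2\ge y^2/4\ge Ny/2$, so $ya^2\le y\le4W$. In addition,
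\[
a^2\le|a|\le\frac{(B-u)+(B-v)}N,\qquad b^2=\frac{(v-u)^2}N\cdot\frac{(u+v)^2}{4N}\le2BW.
\]
Integrating these bounds gives
\begin{equation}\label{eq:var}
Qa^2\le8(H(u)+J(u)),\qquad Pb^2\le2B(H(u)+J(u)).
\end{equation}

\noindent\textbf{Uniform deviation.} We have $\partial a/\partial u=-(8+2v)/N^2\in[-1/8,0]$. Since $b=(v-u)/2-4a$, also $\partial b/\partial u\in[-1/2,0]$. Both functions vanish at $u=v$, and $|a|\le1$, $|b|\le B$. By Lemma~\ref{lem:rad}(a), as $u$ ranges over $\calW_B$, the class of $a$'s has complexity at most $\tilde C_B/\sqrt{m_Q}$ under $Q$. The class of $b$'s has complexity at most $C_B/\sqrt{m_P}$ under $P$.

Apply Lemma~\ref{lem:dev} to these classes with $\lambda=1/144$ and $\lambda=1/(36B)$, respectively. By \eqref{eq:mean}, \eqref{eq:var}, and the sample sizes, with probability at least $1-\delta/4$ every $u\in\calW_B$ satisfies
\begin{equation}\label{eq:test}
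\widehat T(u,v)\ge H(u)-J(u)-\tfrac19(H(u)+J(u))-\zeta\ge\tfrac89H(u)-\tfrac5{36}\rho-\zeta.
\end{equation}

\noindent\textbf{Error of the learned ratio.} Work on this event. Since $\widehat T$ is antisymmetric, \eqref{eq:test} gives $\sup_u\widehat T(v,u)\le\frac5{36}\rho+\zeta$. By \eqref{eq:what}, $\widehat T(\hat w,v)\le\frac5{36}\rho+2\zeta$. Using \eqref{eq:test} at $u=\hat w$, we find $H(\hat w)\le\frac5{16}\rho+\frac{27}8\zeta\le\frac5{16}\Delta_R+4\zeta$. Thus
\[
24H(\hat w)\le\tfrac{15}2\Delta_R+\epsilon^2/16\le1.
\]
Let $r=P|\hat w-y|$. We have $P\hat w\le1+r$ and $Pv\le1+\sqrt{2\rho}\le2$. The Cauchy--Schwarz inequality gives $r^2\le2H(\hat w)(11+r)$. As $2H(\hat w)\le1/12$, this forces $r\le1$. Then $r^2\le24H(\hat w)$, so $r\le\eta+\epsilon/4$.

\medskip\noindent\textbf{Calibration.} Fix $t$ and condition on such a $\hat w$. Since $F(t)-\Delta_B\le P[yZ_t]\le F(t)$,
\[
F(t)-\Delta_B-r\le P[\hat wZ_t]\le F(t)+r.
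\]
The function $\hat wZ_t$ is bounded by $B$ and has second moment at most $2B$. Apply Lemma~\ref{lem:dev} to this single function with $\lambda=\epsilon/(48B)$. With probability at least $1-\delta/4$, we get $|\widehat F(t)-P[\hat wZ_t]|\le\epsilon/12$. This proves \eqref{eq:sandwich}, and Lemma~\ref{lem:threshold} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\eta=\sqrt{2\Delta_R(2B)}$, $\gamma=\epsilon/12$, and $y=w_{2B}^*$. We may assume $\eta<1$. Fix $v\in\calW_{2B}$ whose excess risk $\rho=R(v)-R(y)$ satisfies $\sqrt{2\rho}\le\min(1,\eta+\gamma)$. By \eqref{eq:risk} at level $2B$, $\rho=\rho_1+\rho_2$, where
\[
\rho_1=\tfrac12P(v-y)^2,\qquad\rho_2=P[(w^*-2B)^+(2B-v)].
\]
The map $r\mapsto\sqrt{2r}$ has slope at least one on $(0,1/2]$. Hence
\begin{equation}\label{eq:approx}
P|v-y|+\rho_2\le\sqrt{2\rho_1}+\rho_2\le\sqrt{2\rho}\le\min(1,\eta+\gamma).
\end{equation}
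In particular, $Pv\le2$.

The function $\widehat F$ is nondecreasing, because $\widehat G_t$ is nondecreasing in $t$ and $\widehat\Psi$ is monotone in $g$. By Lemma~\ref{lem:threshold}, it suffices to prove \eqref{eq:sandwich} for a fixed $t$. Each of the next three steps fails with probability at most $\delta/6$.

\medskip\noindent\textbf{Screening.} Lemma~\ref{lem:rad}(a) with $f_0=v$ gives $\arad_n(\calW_{2B})\le(2C_{2B}+2\sqrt B)/\sqrt n$. Apply Lemma~\ref{lem:dev} with $\lambda=1/(4B)$ and use $Pw^2\le2B\cdot Pw$. The empirical mean of every $w\in\calW_{2B}$ is then within $Pw/2+1$ of $Pw$. It follows that $v\in\calV$ and that $Pw\le10$ for all $w\in\calV$. Condition on such a $\calV$.

\medskip\noindent\textbf{Imputation.} Let $g=\widehat G_t$. By Theorem~\ref{thm:impute}, $|P[v(g-Z_t)]|\le\gamma$. Condition also on the data used to build $g$.

\medskip\noindent\textbf{Evaluation.} The functions $Bgh_w$, $w\in\calV$, are bounded by $B$ and have second moments at most $20B$. By Lemma~\ref{lem:rad}(a), their complexity under $P$ is at most $(2C_{2B}+\sqrt{20B})/\sqrt n$. The functions $g(1-h_w)$ are bounded by $1$ and are $(1/B)$-Lipschitz in $w$. Their complexity under $Q$ is therefore at most $(2\tilde C_{2B}/B+1)/\sqrt{m_Q}$. Lemma~\ref{lem:dev}, with $\lambda=\gamma/(40B)$ and $\lambda=\gamma/2$ respectively, gives
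\[
\sup_{w\in\calV}|\widehat\Psi(g,w)-\Psi(g,w)|\le2\gamma.
\]

\noindent\textbf{Combining the bounds.} By the upper bound of Lemma~\ref{lem:soft} at $w=v$, and by \eqref{eq:approx},
\begin{align*}
\widehat F(t)&\le P[vg]+P(y-v)^++\rho_2+2\gamma\\
&\le P[vZ_t]+P(y-v)^++\rho_2+3\gamma\\
&\le P[yZ_t]+P|v-y|+\rho_2+3\gamma\ \le\ F(t)+\eta+4\gamma.
\end{align*}
For the other direction, note that $P(y-w_B^*)=\Delta_B-\Delta_{2B}$, that $|g-Z_t|\le1$, and that $P[yZ_t]\ge F(t)-\Delta_{2B}$. By the lower bound of Lemma~\ref{lem:soft},
\begin{align*}
\widehat F(t)&\ge P[w_B^*g]-2\gamma\ \ge\ P[yg]-(\Delta_B-\Delta_{2B})-2\gamma\\
&\ge P[yZ_t]-P|v-y|-(\Delta_B-\Delta_{2B})-3\gamma\ \ge\ F(t)-\Delta_B-\eta-4\gamma.
\end{align*}
Since $4\gamma=\epsilon/3$, this is \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

\noindent\textbf{Sufficiency.} Suppose \eqref{eq:region} holds with $c$ a large absolute constant. If $n\ge cC^2/(2\epsilon^2)$, drop the labels from four fifths of the labeled examples and apply Theorem~\ref{thm:main}. Otherwise $\min(m_P,m_Q)\ge cC^2/(2\epsilon^4)$. In that case, move half of the labeled examples to the unlabeled source sample and apply Theorem~\ref{thm:few}. By contraction we may take $C_B=\tilde C_B=C$ there.

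\medskip\noindent\textbf{Reduction to testing.} For necessity, fix a feasible budget. Let $\beta=\min(\alpha,1-\alpha)/2$ and $\theta=8\epsilon/\beta\le1/5$. Take $\calY=[0,2]$ and $s(x,y)=y$. A function $f:\calX\to[-1,1]$ specifies the label law as follows. Given $X=x$, the label is uniform on $[0,1]$ with probability $1-\alpha+\beta f(x)$, and uniform on $[1,2]$ otherwise.

Then $F$ is continuous and $F(1)=1-\alpha+\beta\,Qf$. The mixing probabilities lie in $[\beta,1-\beta]$ and $\beta\le1/4$. So the label laws for two values $f(x),f'(x)$ satisfy
\begin{equation}\label{eq:chi}
\mathrm{KL}\le\chi^2\le(f(x)-f'(x))^2/3.
\end{equation}

Call an instance \emph{low} if $Qf<0$, and \emph{high} if $Qf\ge\theta/4$ and $\Delta_B=0$. A successful threshold exceeds $1$ on a low instance. It is below $1$ on a high instance, where $F(1)\ge1-\alpha+2\epsilon$. Thus the rule tests low against high with both error probabilities at most $\delta$. For admissible instances with a common class $\calW$, this has two consequences.
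\begin{itemize}
\item The data laws under any mixture of low instances and any mixture of high instances are at total variation distance at least $1-2\delta\ge3/4$.
\item The data laws under a low and a high instance have $\mathrm{KL}\ge\log(1/(4\delta))\ge L/3$. This follows from the Bretagnolle--Huber inequality, which states that the two errors of a test sum to at least $e^{-\mathrm{KL}}/2$ \citep[Chapter 2]{tsybakov2009}.
\end{itemize}

\noindent\textbf{The confidence terms.} Let $\calX=\{0,1\}$, $P_X(1)=1/B$, $Q_X(1)=1$, and $\calW=\{w^*\}$. The choices $f(x)=\pm\theta x$ are high and low. By \eqref{eq:chi}, $L/3\le4n\theta^2/(3B)$, so $n\ge BL/(4\theta^2)$.

Next let $P_X$ be uniform on $\{-1,1\}$, $f(x)=x$, and $\calW=\{1+\theta x,1-\theta x\}$. This class has complexity constant at most $\theta\le C$. The two ratios give a high and a low instance that differ only in the target sample, with divergence at most $5\theta^2$ per example. Hence $m_Q\ge L/(15\theta^2)$.

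\medskip\noindent\textbf{The complexity term in $m_Q$.} Let $d\ge1$ and let $q>\max(2B,d)$ be prime. Take $\calX=\{o\}\cup\mathbb F_q^2$, and let $P_X$ put mass $1-\theta$ on $o$ and spread mass $\theta$ uniformly over the plane $\mathbb F_q^2$. For a polynomial $p$ of degree less than $d$, let $\Gamma_p$ be its graph and $w_p=\1_{\{o\}}+q\1_{\Gamma_p}$. Let $\calW$ consist of all $w_p$ and the constant $1$.

Two distinct graphs share fewer than $d$ points, so the graphs have VC dimension at most $d$. For such a class, $\E_\sigma\sup_p|\sum_{i\le k}\sigma_i\1_{\Gamma_p}(x_i)|=O(\sqrt{dk})$ on any $k$ points \citep[Section 8.3]{vershynin2018}. All ratios agree at $o$, and the plane has mass $\theta$ under $P$ and under each target. By Jensen's inequality, both complexity constants of $\calW_{2B}$ are at most $K_0B\sqrt{d\theta}$, for an absolute constant $K_0$. Choose $d=\lfloor C^2/(K_0^2B^2\theta)\rfloor$. If this is zero, then $C^2/B^2\le K_0^2$ and the bound $m_Q\ge L/(15\theta^2)$ already suffices.

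The instance with $w^*=1$ and $f=\1_{\mathbb F_q^2}$ is high. For each $p$, the instance with $w^*=w_p$ and $f=\1_{\mathbb F_q^2}-2\cdot\1_{\Gamma_p}$ is low. Draw $p$ uniformly. Its values at any $d$ distinct arguments are independent and uniform. We can therefore couple the data under the two hypotheses to agree unless one of three events occurs: a labeled point lies on $\Gamma_p$, two target points in the plane share a first coordinate, or more than $d$ target points lie in the plane. Hence
\[
\frac34\le\frac nq+\frac{m_Q^2}q+\frac{m_Q\theta}{d+1}.
\]
Letting $q\to\infty$ gives $m_Q\ge3C^2/(4K_0^2B^2\theta^2)$.

\medskip\noindent\textbf{The joint condition.} We make Example~\ref{ex:hidden} precise. Let $M=\lfloor\exp(C^2/(4\theta^2))\rfloor$ and let $U$ be uniform on $\{-1,1\}^M$. Consider two families of instances, each indexed by $j\in[M]$ and a sign $\kappa$:
\begin{align*}
\text{(I)}\quad&P_X=U,&&Q_X=(1+\theta x_j)U,&&f=\kappa x_j/2;\\
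\text{(II)}\quad&P_X=(1-\theta x_j)U,&&Q_X=U,&&f=\kappa(x_j+\theta)/2.
\end{align*}
Let $m=m_Q$ in family (I) and $m=m_P$ in family (II). The ratio classes consist of the functions $1+\theta x_j$ and $(1+\theta x_j)/(1-\theta^2)$, respectively. These are at most $2$, so $\Delta_B=0$. Massart's lemma states that $M$ functions within uniform distance $r$ of a fixed function have Rademacher complexity at most $r\sqrt{2\log M/k}$ on any $k$ points \citep[Chapter 26]{ssbd2014}. Thus both classes have complexity constants at most $2\theta\sqrt{\log M}\le C$. In both families $Pf=0$ and $Qf=\kappa\theta/2$, so $\kappa$ decides whether the instance is high or low.

Fix a family and a sign. Let $\mathbb P_0$ be the data law when $P_X=Q_X=U$ and $f=0$, and let $\Lambda_j$ be the likelihood ratio of instance $j$ with respect to $\mathbb P_0$. It depends only on the labels and on the $j$th coordinates of the covariates. Under $\mathbb P_0$, the $\Lambda_j$ are therefore conditionally independent given the labels. Since $Pf=0$, the labels have the same marginal law under instance $j$ as under $\mathbb P_0$, so each $\Lambda_j$ has conditional mean one. Hence the $\Lambda_j$ are uncorrelated. By \eqref{eq:chi},
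\[
\E_0\Lambda_j^2\le\big(\tfrac43(1+\theta^2)\big)^n(1+\theta^2)^m\le e^{n+\theta^2m}.
\]
The uniform mixture over $j$ thus has $\chi^2$-divergence at most $e^{n+\theta^2m}/M$ from $\mathbb P_0$. Total variation is at most $\sqrt{\chi^2}/2$. The triangle inequality between the two signs gives $9/16\le e^{n+\theta^2m}/M$, and so
\[
n+\theta^2m\ge\log(M/2)\ge\frac{C^2}{4\theta^2}-\log4\ge\frac{C^2}{8\theta^2}.
\]
This holds for both $m=m_P$ and $m=m_Q$. Since $\theta/\epsilon$ depends only on $\alpha$, all three conditions in \eqref{eq:region} follow. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) Let $\calX=\{0,1\}$, $s(x,y)=y$, $Q_X(1)=\Delta$, and $P_X(1)=\min\{\Delta,\gamma/(n+1)\}$. Then $\Delta_B\le\Delta$. At $x=0$, let $Y$ be uniform on $[0,1]$ with probability $(1-\alpha-\gamma)/(1-\Delta)$, and uniform on $[1,2]$ otherwise. At $x=1$, let $Y$ be uniform on $[1,2]$ in the first instance and on $[0,1]$ in the second.

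In the first instance $F(1)=1-\alpha-\gamma$, so $\tau>1$ with probability at least $1-\delta$. The two data laws are within $nP_X(1)\le\gamma$ in total variation. In the second instance, therefore, $F(\tau)\ge F(1)=1-\alpha+\Delta-\gamma$ with probability at least $1-\delta-\gamma$.

\medskip\noindent(b) We use the reduction and notation of Appendix~\ref{app:lower}. Let $M+1=\lfloor\exp(C^2/(2B^2\theta^2))\rfloor$, $A=\{-1,1\}^M\times[q]\times[q]$, and $\calX=\{o\}\cup A$. Let $P_X$ spread mass $1/B$ uniformly over $A$. The class $\calW$ consists of $w_0=B\1_A$ and, for each $j\in[M]$ and $p:[q]\to[q]$, the ratio that vanishes at $o$ and equals
\[
w_{j,p}(x,k,k')=B\big(1-\theta\,\1[x_j=-1]+\theta q\,\1[x_j=1,\ k'=p(k)]\big)
\]
on $A$. Clipping at $B$ erases the last term. So $\calW_B$ has $M+1$ members, all within $B\theta$ of $w_0$, and Massart's lemma allows $C_B=\tilde C_B=C$.

The instance with $w_0$ and $f\equiv\theta/4$ is high. Pair $w_{j,p}$ with the function $f$ that equals $-1$ on $\{k'=p(k)\}$ and $\theta/4$ elsewhere. Then $Qf\le\theta/4-\theta/2$, so this instance is low.

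Draw $j$ and $p$ uniformly. Except with probability $(n+m_Q^2)/q$, no labeled point has $k'=p(k)$ and the target points have distinct values of $k$. Up to this error in total variation, the source data are as in the high instance, and the target data are an independent sample with density $1+\theta x_j$ relative to the uniform law on $A$. The likelihood ratios of these target laws are independent across $j$ under the high instance. Their mixture thus has $\chi^2$-divergence at most $e^{\theta^2m_Q}/M$ from it.

Letting $q\to\infty$ gives $3/4\le\frac12\sqrt{e^{\theta^2m_Q}/M}$. Therefore $\theta^2m_Q\ge\log(2M)\ge C^2/(2B^2\theta^2)$, where the last step uses $M\ge2$, which holds because $C\ge B$ and $\theta\le1/5$. \qed

\end{document}
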